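\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\hU}{\widehat{\mb U}}
\newcommand{\hV}{\widehat{\mb V}}
\newcommand{\hS}{\widehat{\mb S}}
\newcommand{\hL}{\widehat{\mb \Lambda}}
\newcommand{\bL}{\bar{\mb \Lambda}}
\newcommand{\hX}{\widehat X}

\title{Intensity Profile Projection: A Short Proof of the Uniform Error Bound by Scalar Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
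We give a short proof of the uniform error bound for Intensity Profile Projection, the spectral embedding of continuous-time networks due to Modell, Gallagher, Ceccherini, Whiteley and Rubin-Delanchy. The proof rests on one observation: the moments that matter can only increase when each noise matrix is replaced by a single centred Poisson variable. It uses no leave-one-out construction, entrywise eigenvector theorem or matrix concentration inequality. It also dispenses with the assumption on population residuals, removes the coherence and dimension factors from the bound, and saves at least a factor $\log n$. The original proof takes for granted that binning preserves the signal. We make this condition explicit in a weaker form, show that it is automatic whenever the bound is non-trivial, and show by a counterexample that the published statement is false if it is omitted.
\end{abstract}

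\section{Introduction}

A spectral embedding projects each node's noisy pattern of connections onto a subspace learned from the same data. Classical perturbation theory shows that the subspace is accurate. To obtain a guarantee for every node, one must also show that the subspace has not aligned itself with the noise at any one of them.

For Intensity Profile Projection, such a guarantee is the main theorem of Modell et al.\ \cite[Theorem~1]{ipp}. Their proof passes through eight propositions. It combines a leave-one-out analysis with an extension of the entrywise eigenvector theorem of \cite{abbe}, the spectral norm bound of \cite{bvh}, a vector Bernstein inequality, a rescaled symmetric dilation and a net argument.

In this paper we replace these tools by two steps:
\begin{enumerate}
\item \emph{expansion}: iterating the singular vector equations writes the projected noise in terms of products of noise matrices applied to deterministic, non-negative vectors;
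\item \emph{comparison}: the moments of these products are at most those of the same products of scalar Poisson variables.
\end{enumerate}
The comparison is proved by a short count of walks, and it bounds the spectral norm of the noise too. Apart from elementary inequalities, the proof quotes only the perturbation bounds of Weyl and Wedin and the moment--cumulant formula.

One correction to the statement is unavoidable. The proof in \cite{ipp} treats the singular values of the binned intensities as equal to those of the true intensities. Very wide bins can erase part of the signal, and then the published inequality can fail (Proposition~\ref{prop:counter}). We prove a sharper inequality under a weak form of that tacit condition (Theorem~\ref{thm:main}). No added condition is needed unless the published bound is so large that the zero estimate satisfies it (Corollary~\ref{cor:cases}).

\paragraph{Related work.}
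We know of no proof of the theorem other than the original one. Corneck et al.\ \cite{corneck} prove a related result for a low-rank multiplex model, assuming non-degeneracy of the binned latent positions. Liu et al.\ \cite{liu} obtain row-wise bounds for low-rank signals in heterogeneous noise from local laws.

Our expansion is the ``Neumann trick'' of Eldridge et al.\ \cite{eldridge}. Combining it with high moments goes back at least to Erd\H{o}s et al.\ \cite{ekyy}; see also \cite{jain,mao,cape,ccf}. From this line of work we also take the count of one free node per new edge, and the choice of a moment order inversely proportional to the length of the product. Comparing moments with those of a smaller random model is the idea behind \cite{bvh}, where the smaller model is a Gaussian matrix. What we add is the comparison with scalar Poisson variables. It makes it unnecessary to enumerate partitions or truncate entries, and it retains the gain from averaging over bins. Our treatment of the bias through integral operators follows \cite{ipp}.

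\section{Intensity Profile Projection}

{\bf Data.} We observe time-stamped, undirected interactions among $n\ge2$ nodes during $(0,1]$. Time is cut into bins $B_m=((m-1)/M,m/M]$, $m\in[M]$, and the symmetric matrix $\mb N_m$ counts the interactions of each pair in $B_m$.

\medskip\noindent
{\bf Model.} Distinct unordered pairs interact according to independent Poisson processes. Their intensities $\lambda_{ij}(t)$ form a symmetric matrix $\mb\Lambda(t)$ with columns $\Lambda_i(t)$. Self-interactions may be recorded in the same way, or the diagonal counts may be set to zero; we cover both conventions.

\medskip\noindent
{\bf Procedure.} With histogram estimates, the method of \cite{ipp} has three stages.
\begin{enumerate}
\item {\bf Intensity estimation.} For $t\in B_m$, put $\hL(t)=\hL_m:=M\mb N_m$.
\item {\bf Subspace learning.} Let $\hU\in\R^{n\times d}$ hold $d$ leading orthonormal eigenvectors of $\int_0^1\hL^2(t)\dd t$.
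\item {\bf Projection.} Return $\hX_i(t):=\hU^\top\hL(t)e_i$, where $e_i$ is the $i$th standard basis vector.
\end{enumerate}

\subsection{A scalar model for the noise}

Suppose that $\lambda_{ij}(t)\le\lmax$ for all $i,j,t$. Write $\bL_m:=\E\hL_m$, whose entries lie in $[0,\lmax]$, and $\mb E_m:=\hL_m-\bL_m$. We compare $\mb E_m$ with the histogram error of a single Poisson process of rate $n\lmax$, namely
\[
\xi_m:=M(Y_m-D),\qquad Y_1,\dots,Y_M\ \text{independent Poisson}(D),\qquad D:=n\lmax/M.
\]
A \emph{word} is a random variable of the form
\[
w=e_i^\top\mb E_{m_1}\cdots\mb E_{m_k}h,
\]
where the indices and the vector $h\in[0,1]^n$ are deterministic. Its \emph{scalar version} is $w^\circ:=\xi_{m_1}\cdots\xi_{m_k}$.

\begin{lemma}[Scalar comparison]\label{lem:compare}
For any words $w_1,\dots,w_r$ and any polynomial $f$ with non-negative coefficients,
\[
\E f(w_1,\dots,w_r)\le\E f(w_1^\circ,\dots,w_r^\circ).
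\]
\end{lemma}

We prove this in Appendix~\ref{app:compare}.

\section{Estimation theory}

Let $\sigma_1^2\ge\dots\ge\sigma_n^2$ be the eigenvalues of $\mb\Sigma:=\int_0^1\mb\Lambda^2(t)\dd t$, with $\sigma_{n+1}:=0$, and let $\mb U$ hold its $d$ leading orthonormal eigenvectors. The estimand is $X_i(t):=\mb U^\top\Lambda_i(t)$. As in \cite{ipp}, every intensity is $L$-Lipschitz, and
\[
\kappa:=\sigma_1/\sigma_d,\qquad \delta:=\sigma_d-\sigma_{d+1},\qquad \mu:=\sqrt{n/d}\,\norm{\mb U}_{2,\infty}.
\]
We write $\bar\sigma_1^2\ge\dots\ge\bar\sigma_n^2$ for the eigenvalues of $M^{-1}\sum_m\bL_m^2$, the binned counterpart of $\mb\Sigma$.

\paragraph{Notation.}
The Euclidean and spectral norms are both written $\norm{\cdot}$, and $\norm{\cdot}_{2,\infty}$ is the largest Euclidean norm of a row. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constant factors. A bound holds \emph{with overwhelming probability} if, for each $c>0$, it holds with probability at least $1-n^{-c}$ for a suitable constant. The constants in the assumptions are arbitrary, and those in the conclusions depend only on them and on $c$.

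\medskip
The first four assumptions are those of \cite{ipp}. Our proof does not use the second.

\begin{assumption}[Bounded intensities]\label{as:bounded}
$\lmax\lesssim1$.
\end{assumption}

\begin{assumption}[Small population residuals]\label{as:resid}
For all $i$ and $t$, $\norm{(\mb I-\mb U\mb U^\top)\Lambda_i(t)}\lesssim\sqrt{d/n}\,\mu\delta\log^{5/2}n$.
\end{assumption}

\begin{assumption}[Enough signal]\label{as:signal}
$\delta\log(\delta/\sqrt{n\lmax})\gtrsim\kappa n\lmax$.
\end{assumption}

\begin{assumption}[Large enough bins]\label{as:bins}
$M\lesssim n\lmax/\log^3n$.
\end{assumption}

The argument in \cite{ipp} also uses the identity $\bar\sigma_d-\bar\sigma_{d+1}=\delta$, for instance in the proofs of its Propositions~5 and~8. This identity does not follow from the four assumptions. We need only the following consequence of it.

\begin{assumption}[Signal survives binning]\label{as:survive}
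$\bar\sigma_d\gtrsim\delta$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:bounded}, \ref{as:signal}, \ref{as:bins} and~\ref{as:survive}, with overwhelming probability some orthogonal matrix $\mb W$ satisfies
\begin{equation}\label{eq:new}
\max_{i\in[n]}\sup_{t\in(0,1]}\norm{\mb W\hX_i(t)-X_i(t)}
\lesssim\frac{n^{3/2}L\lmax}{M\delta}+\frac{n\lmax}{\delta}\sqrt{M\lmax\log n}.
\end{equation}
In particular, it satisfies the bound of \cite[Theorem~1]{ipp}:
\begin{equation}\label{eq:old}
\max_{i\in[n]}\sup_{t\in(0,1]}\norm{\mb W\hX_i(t)-X_i(t)}
\lesssim\frac{n^{3/2}L\lmax}{M\delta}+\mu\sqrt{M\lmax d}\,\log^{5/2}n.
\end{equation}
\end{theorem}

Appendices~\ref{app:main} and~\ref{app:tech} contain the proof. The next result records what follows from the published assumptions without Assumption~\ref{as:survive}.

\begin{corollary}\label{cor:cases}
Under Assumptions~\ref{as:bounded}, \ref{as:signal} and~\ref{as:bins}, the conclusions of Theorem~\ref{thm:main} hold in each of these cases:
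\begin{enumerate}
\item[(a)] $nL/M\le\delta/2$;
\item[(b)] $\bar\sigma_d\ge C\sqrt{Mn\lmax\log n}$, for a large enough constant $C=C(c)$;
\item[(c)] each $\hX_i(t)$ is replaced by its projection onto the ball of radius $\sqrt n\lmax$ about the origin.
\end{enumerate}
\end{corollary}

Case (a) includes every situation in which \eqref{eq:old} is informative. Indeed, outside that case the first term of the bound exceeds $\sqrt n\lmax/2$, whereas $\norm{X_i(t)}\le\sqrt n\lmax$ always holds.

\subsection{A bias-variance trade-off}

Suppose that $\lmax\asymp\rho$, $\delta\asymp n\rho$ and $L=\rho L_0$, as in \cite[Corollary~1]{ipp}. Case (a) applies once $M$ exceeds a constant multiple of $L_0$, and the right side of \eqref{eq:new} is of order
\[
\frac{\sqrt n\,\rho L_0}{M}+\sqrt{M\rho\log n}.
\]
In this setting the original factor $\log^{5/2}n$ falls to $\log^{1/2}n$. The two terms balance at $M\asymp(n\rho L_0^2/\log n)^{1/3}$.

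\subsection{Example: a hub and a signal erased by binning}\label{sec:example}

If binning removes a signal direction, a noise direction takes its place in $\hU$. A node of high degree can attract that direction, a phenomenon familiar from sparse random graphs \cite{ks}.

Fix $\rho\in(0,1/36]$ and let $v=(6,1,\dots,1)^\top\in\R^n$. Let $\mb G$ have zero first row and column, and entries $\cos\{2\pi(i-j)/(n-1)\}$ for $i,j\ge2$. Take
\[
\mb\Lambda(t)=\rho\left\{vv^\top+\tfrac12\cos(2\pi t)\,\mb G\right\},\qquad M=1,\qquad d=3.
\]

\begin{proposition}\label{prop:counter}
For all large $n$, this model satisfies Assumptions~\ref{as:bounded}--\ref{as:bins} with constants equal to one, and the right side of \eqref{eq:old} is at most an absolute constant times $\rho\sqrt n$. However, with probability tending to one,
\[
\norm{\mb W\hX_1(t)-X_1(t)}\ge(\sqrt\rho-36\rho)\sqrt n
\]
for every $t$ and every orthogonal $\mb W$.
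\end{proposition}

Since $\rho$ may be arbitrarily small, no universal constant makes \eqref{eq:old} true under Assumptions~\ref{as:bounded}--\ref{as:bins} alone. Corollary~\ref{cor:cases} and Proposition~\ref{prop:counter} are proved in Appendix~\ref{app:rest}. The proof of Theorem~\ref{thm:main} uses neither.

\section{Discussion}

The proof never needs a row-wise bound on the population eigenvectors. The noise matrices act directly on the columns of the binned intensities, whose entries are bounded by hypothesis. This is why coherence and residuals play no part.

The method has two limitations. It relies on the non-negativity of Poisson cumulants, so it does not apply as written to Bernoulli edges. It also replaces every intensity by $\lmax$, which is wasteful when activity varies greatly between nodes. A comparison that adapts to the activity of each node would be of interest.

\newpage
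\appendix
\begin{center}
{\Large\bf Appendix}
\end{center}

Throughout the appendix, $\lambda$ stands for $\lmax$.

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

Let $(N_\alpha)$ be independent Poisson variables with means $\theta_\alpha$. Every cumulant of $N_\alpha$ equals $\theta_\alpha$, so the moment--cumulant formula \cite[Chapter~3]{pt} reads
\begin{equation}\label{eq:cumulant}
\E\prod_{s=1}^K(N_{\alpha_s}-\theta_{\alpha_s})=\sum_\tau\prod_{J\in\tau}\theta_{\alpha(J)}.
\end{equation}
Here $\tau$ ranges over the partitions of $[K]$ in which every block $J$ has at least two elements and $\alpha_s$ takes a single value $\alpha(J)$ for $s\in J$.

By linearity it suffices to treat a product $w_1\cdots w_r$, with repetitions allowed. Let $m_1,\dots,m_K$ be the bins of all its noise factors, read from left to right. Multiplying out gives a sum over $r$-tuples $\gamma$ of walks on $[n]$, loops allowed, with prescribed starting nodes and lengths. Let $\gamma_s$ be the unordered pair traversed at step $s\in[K]$. The term indexed by $\gamma$ is $\prod_s(\mb E_{m_s})_{\gamma_s}$ times a weight in $[0,1]$, which comes from the vectors $h$.

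Let $\mathcal P$ be the set of partitions of $[K]$ into blocks of size at least two on which $m_s$ is constant. The counts, indexed by bin and unordered pair, are independent Poisson variables with means at most $\lambda/M$. Hence \eqref{eq:cumulant} gives
\[
\E\,w_1\cdots w_r\le M^K\sum_{\tau\in\mathcal P}(\lambda/M)^{|\tau|}\;\#\{\gamma:\gamma_s\text{ is constant on each block of }\tau\}.
\]
To count these $\gamma$, choose the steps in order. The starting node of each step is already known. The first step of a block has at most $n$ possible endpoints. Any later step in that block must traverse a known pair, so it has at most one. The count is therefore at most $n^{|\tau|}$, and
\[
\E\,w_1\cdots w_r\le M^K\sum_{\tau\in\mathcal P}D^{|\tau|}=\E\,\xi_{m_1}\cdots\xi_{m_K},
\]
where the equality is \eqref{eq:cumulant} applied to $Y_1,\dots,Y_M$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

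\subsection{Prerequisites}

Let $\mb A,\mb A'$ be matrices of the same size, and put $\varepsilon=\norm{\mb A'-\mb A}$. Weyl's inequality says that their $k$th singular values differ by at most $\varepsilon$. Let $\mb P,\mb P'$ hold their $d$ leading left singular vectors, and let $g>0$ be the gap between the $d$th and $(d+1)$th singular values of $\mb A$. Wedin's theorem \cite{wedin} bounds the sine of the largest principal angle between the two subspaces by $\varepsilon/(g-\varepsilon)$ when $\varepsilon<g$. As a sine is at most one, it is always at most $2\varepsilon/g$. Aligning the principal vectors costs a factor $\sqrt2$, so some orthogonal $\mb W$ satisfies
\begin{equation}\label{eq:wedin}
\norm{\mb P'\mb W^\top-\mb P}\le3\varepsilon/g.
\end{equation}

\subsection{Implications of the assumptions}\label{app:implications}

Both $\delta$ and $\bar\sigma_d$ are at most $n\lambda$. Since $\kappa\ge1$, Assumptions~\ref{as:signal} and~\ref{as:bounded} then give
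\begin{equation}\label{eq:ratio}
1\le n\lambda/\delta\lesssim\log(n\lambda)\lesssim\log n.
\end{equation}
As $\mu,d\ge1$, this shows that \eqref{eq:new} implies \eqref{eq:old}.

Fix $c>0$. We may assume that $n$ exceeds any given constant. Indeed, for bounded $n$, Assumptions~\ref{as:bounded} and~\ref{as:bins} force $M\asymp\lambda\asymp1$, so the right side of \eqref{eq:new} is $\gtrsim1$. By Markov's inequality there are at most $n^{c+2}\lambda\lesssim1$ interactions with probability at least $1-n^{-c}$, and then the left side is $\lesssim1$.

Define an even integer $p$ and two noise scales by
\[
p:=2\lceil(c+3)\log n\rceil,\qquad a:=10\sqrt{Mp\,n\lambda},\qquad b:=7\sqrt{(M+p)\,n\lambda}.
\]
Note that $b\le a$. For large $n$ we have $M,p\le n\le2^p$ and $2p\le D$. Assumption~\ref{as:bins} also gives $p\lesssim(n\lambda)^{1/3}$, so by \eqref{eq:ratio},
\[
\frac{b^2}{\delta^2}\lesssim\frac{M\log^2n}{n\lambda}+\frac{\log^2(n\lambda)}{(n\lambda)^{2/3}}\lesssim\frac1{\log n}.
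\]
Under Assumption~\ref{as:survive}, therefore, for large $n$,
\begin{equation}\label{eq:snr}
\bar\sigma_d\ge3b.
\end{equation}

\subsection{Setup}

For $t\in B_\ell$ and any orthogonal $\mb W$, we split the error as
\begin{align}
\mb W\hX_i(t)-X_i(t)&=\mb W\hU^\top\mb E_\ell e_i\label{eq:t1}\\
&\quad+\mb W\hU^\top\{\bL_\ell-\mb\Lambda(t)\}e_i\label{eq:t2}\\
&\quad+(\hU\mb W^\top-\mb U)^\top\Lambda_i(t).\label{eq:t3}
\end{align}
Let $\hL:=M^{-1/2}[\hL_1\ \cdots\ \hL_M]$, and define the $n\times nM$ matrices $\bL$ and $\mb E$ in the same way. Then $\hL=\bL+\mb E$, the columns of $\hU$ are leading left singular vectors of $\hL$, and $\bar\sigma_d$ is the $d$th singular value of $\bL$. For $j\ge0$, put
\[
\mb Q:=\mb E\mb E^\top=\frac1M\sum_m\mb E_m^2,\qquad
\mb Z_{2j+1}:=\mb Q^j\bL,\qquad
\mb Z_{2j+2}:=\mb Q^j\mb E\bL^\top.
\]

\subsection{Technical proposition}

The only probabilistic input is the following consequence of Lemma~\ref{lem:compare}, proved in Appendix~\ref{app:tech}.

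\begin{proposition}\label{prop:event}
With probability at least $1-n^{-c}$,
\[
\norm{\mb E}\le b\qquad\text{and}\qquad
\norm{\mb E_\ell\mb Z_k}_{2,\infty}\le\sqrt n\lambda\,ab^{k-1}\quad\text{for all }\ell\in[M],\ k\in[p].
\]
\end{proposition}

\subsection{Bounding terms \eqref{eq:t1}--\eqref{eq:t3}}

We work on the event of Proposition~\ref{prop:event}.

\paragraph{The projected noise.}
Let $\hS$ be the diagonal matrix of the $d$ leading singular values of $\hL$, and let $\hV$ hold the right singular vectors matching $\hU$. By Weyl's inequality and \eqref{eq:snr}, the least of these values satisfies $\widehat\sigma_d\ge\frac23\bar\sigma_d\ge2b$. Substituting $\hV=(\bL+\mb E)^\top\hU\hS^{-1}$ into the last term of $\hU=\bL\hV\hS^{-1}+\mb E\hV\hS^{-1}$ gives
\[
\hU=\bL\hV\hS^{-1}+\mb E\bL^\top\hU\hS^{-2}+\mb Q\hU\hS^{-2}.
\]
Iterating this identity,
\[
\hU=\sum_{k\le p\text{ odd}}\mb Z_k\hV\hS^{-k}+\sum_{k\le p\text{ even}}\mb Z_k\hU\hS^{-k}+\mb Q^{p/2}\hU\hS^{-p},
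\]
where $k\ge1$ in both sums. Multiply on the left by $\mb E_\ell$. Since $\norm{\hU}=\norm{\hV}=1$ and $\norm{\mb E_\ell}\le\sqrt M\norm{\mb E}$,
\begin{equation}\label{eq:noise}
\norm{\mb E_\ell\hU}_{2,\infty}
\le\frac{\sqrt n\lambda a}{\widehat\sigma_d}\sum_{k=1}^p2^{1-k}+\sqrt M\,b\,2^{-p}
\le\frac{4\sqrt n\lambda a}{\bar\sigma_d}.
\end{equation}
The last step uses $\sqrt M\,b\,2^{-p}\le a/\sqrt n$ and $\bar\sigma_d\le n\lambda$. As $\mb E_\ell$ is symmetric, \eqref{eq:noise} bounds the norm of term \eqref{eq:t1}.

\paragraph{The bias and the subspace error.}
For $t\in B_\ell$, the entries of $\bL_\ell-\mb\Lambda(t)$ are at most $L/M$ in absolute value, except that an unrecorded diagonal has entries at most $\lambda$ in absolute value. So term \eqref{eq:t2} has norm at most $\sqrt nL/M+\lambda$.

Define $\mathcal A:L^2((0,1];\R^n)\to\R^n$ by $\mathcal Af=\int_0^1\mb\Lambda(t)f(t)\dd t$, so that $\mathcal A\mathcal A^*=\mb\Sigma$. Define $\bar{\mathcal A}$ and $\widehat{\mathcal A}$ likewise from the step functions with values $\bL_m$ and $\hL_m$. These two have the singular values and left singular vectors of $\bL$ and $\hL$, respectively, and
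\begin{equation}\label{eq:operators}
\norm{\widehat{\mathcal A}-\bar{\mathcal A}}=\norm{\mb E}\le b,\qquad
\norm{\bar{\mathcal A}-\mathcal A}\le nL/M+\lambda.
\end{equation}
All three operators vanish on the orthogonal complement of one finite-dimensional subspace, so they may be treated as matrices. Choose $\mb W$ by applying \eqref{eq:wedin} to $\mathcal A$ and $\widehat{\mathcal A}$. Since $\norm{\Lambda_i(t)}\le\sqrt n\lambda$, the norms of terms \eqref{eq:t2} and \eqref{eq:t3} sum to at most
\begin{equation}\label{eq:rest}
\frac{\sqrt nL}{M}+\lambda+\frac{3\sqrt n\lambda}{\delta}\Big(b+\frac{nL}M+\lambda\Big)
\lesssim\frac{\sqrt n\lambda}{\delta}\Big(\frac{nL}M+a\Big).
\end{equation}
Here we used $\delta\le n\lambda$, $b\le a$ and $\sqrt n\lambda\lesssim a$, the last by Assumption~\ref{as:bounded}.

Adding \eqref{eq:noise} and \eqref{eq:rest}, with $\bar\sigma_d\gtrsim\delta$ and $a\asymp\sqrt{Mn\lambda\log n}$, gives \eqref{eq:new}. \qed

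\section{Proof of the technical proposition}\label{app:tech}

\paragraph{Scalar moments.}
Let $R:=(M^{-1}\sum_m\xi_m^2)^{1/2}$, so that $R^2$ is the scalar counterpart of $\mb Q$. We first show that
\begin{equation}\label{eq:scalar}
\E\,\xi_\ell^{2r}\le(a/2)^{2r},\qquad \E R^{2r}\le(b/2)^{2r}\qquad\text{for }r\in[2p].
\end{equation}
Put $\eta_m:=(Y_m-D)/\sqrt D$. Since $e^x-1-x\le x^2$ for $|x|\le1$, we have $\E e^{s\eta_m}\le e^{s^2}$ whenever $s^2\le D$. Using $x^{2j}\le(2j)!\cosh x$ with $x=\sqrt j\,\eta_m$, we get, for integers $1\le j\le D$,
\[
\E\eta_m^{2j}\le(2j)!\,(e/j)^j\le6^jj!.
\]
For $r\le2p\le D$, each of the $\binom{M+r-1}{r}$ terms in the multinomial expansion of $\E(\sum_m\eta_m^2)^r$ is thus at most $6^rr!$. Hence
\[
\E\eta_\ell^{2r}\le(6r)^r,\qquad \E\Big(\sum_m\eta_m^2\Big)^r\le\{6(M+r)\}^r.
\]
Now \eqref{eq:scalar} follows from $\xi_\ell^2=Mn\lambda\,\eta_\ell^2$ and $R^2=n\lambda\sum_m\eta_m^2$.

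\paragraph{The spectral norm.}
By Lemma~\ref{lem:compare} and \eqref{eq:scalar},
\[
\E\norm{\mb E}^{2p}\le\sum_i\E\,e_i^\top\mb Q^pe_i\le n\,\E R^{2p}\le n4^{-p}b^{2p}.
\]
So $\norm{\mb E}>b$ has probability at most $n4^{-p}$.

\paragraph{The rows.}
Fix $i\in[n]$, $\ell\in[M]$ and $k\in[p]$, and let $z:=e_i^\top\mb E_\ell\mb Z_k$. The columns of $\bL_m/\lambda$ lie in $[0,1]^n$, so every coordinate of $z$ is a non-negative combination of words. Replace these words by their scalar versions.
\begin{itemize}
\item For odd $k$, each of the $nM$ coordinates becomes $M^{-1/2}\lambda\,\xi_\ell R^{k-1}$.
\item For even $k$, each of the $n$ coordinates becomes $\lambda\,\xi_\ell R^{k-2}\cdot M^{-1}\sum_m\xi_m$, and $|M^{-1}\sum_m\xi_m|\le R$.
\end{itemize}
In both cases, the squares sum to at most $n\lambda^2\xi_\ell^2R^{2(k-1)}$. Take $q:=\lceil p/k\rceil$, so that $p\le kq\le2p$. Lemma~\ref{lem:compare}, H\"older's inequality and \eqref{eq:scalar} give
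\begin{align*}
\E\norm{z}^{2q}&\le(n\lambda^2)^q\,\E\big[\xi_\ell^{2q}R^{2(k-1)q}\big]\\
&\le(n\lambda^2)^q\big(\E\,\xi_\ell^{2kq}\big)^{1/k}\big(\E R^{2kq}\big)^{1-1/k}
\le4^{-kq}\big(\sqrt n\lambda\,ab^{k-1}\big)^{2q}.
\end{align*}
By Markov's inequality, $\norm z>\sqrt n\lambda\,ab^{k-1}$ has probability at most $4^{-p}$. The total probability of failure is at most $(n+nMp)4^{-p}\le2n^34^{-p}\le n^{-c}$. \qed

\section{Proofs of the remaining results}\label{app:rest}

\subsection{Proof of Corollary~\ref{cor:cases}}

Projection onto the ball in (c) commutes with $\mb W$. It cannot increase the distance to $X_i(t)$, which lies in the ball, so it never increases the error. As in Appendix~\ref{app:implications}, we may take $n$ large, and then $\lambda\le\delta/4$ by \eqref{eq:ratio}.

If $nL/M\le\delta/2$, Weyl's inequality and the second bound in \eqref{eq:operators} give $\bar\sigma_d\ge\sigma_d-3\delta/4\ge\delta/4$. Theorem~\ref{thm:main} then applies.

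Otherwise the first term in \eqref{eq:new} exceeds $\sqrt n\lambda/2$. In case (c) this suffices, since the error is at most $2\sqrt n\lambda$. In case (b), choose $C$ so that $\bar\sigma_d\ge3a$. Then \eqref{eq:snr} holds, and with it \eqref{eq:noise}, which bounds term \eqref{eq:t1} by $\frac43\sqrt n\lambda$. The bound \eqref{eq:rest} on the other terms did not use Assumption~\ref{as:survive}. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

The intensities lie in $[\rho/2,36\rho]$, and we take $\lambda=36\rho$ and $L=\pi\rho$. For $n\ge4$, the matrix $\mb G$ has rank two and $\mb Gv=0$. Both its non-zero eigenvalues equal $(n-1)/2$, with a sine and a cosine as eigenvectors. Since $\mb\Sigma=\rho^2(\norm v^2vv^\top+\mb G^2/8)$,
\[
\sigma_1=\rho(n+35),\qquad\sigma_2=\sigma_3=\frac{\rho(n-1)}{4\sqrt2},\qquad\sigma_4=0.
\]
Thus the residuals vanish, $\kappa\asymp\mu\asymp1$ and $\delta\asymp n\rho$, with absolute constants. Assumptions~\ref{as:bounded}--\ref{as:bins} follow for large $n$, and the right side of \eqref{eq:old} is of order $\rho\sqrt n+\sqrt\rho\log^{5/2}n$. This proves the first assertion.

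The term in $\mb G$ integrates to zero over the single bin. Let $\mb H$ be $\hL_1-\rho vv^\top$ with its first row and column set to zero. Then $\hL_1-\mb H$ has rank at most three, so the fourth singular value of $\hL_1$ is at most $\norm{\mb H}$.

We use the Bai--Yin theorem \cite{baiyin} in the following form. Suppose a symmetric $n\times n$ matrix has independent centred entries on and above the diagonal, with one fixed law on the diagonal and another above it, both with finite fourth moment. If the off-diagonal variance is $\rho$, then the norm divided by $\sqrt n$ tends to $2\sqrt\rho$ in probability. An unrecorded diagonal only shifts the non-zero block of $\mb H$ by $-\rho\mb I$. So under either convention, $\norm{\mb H}^2/n\to4\rho$ in probability.

The counts are integers, so $\norm{\hL_1e_1}^2/n\ge n^{-1}\sum_{j\ge2}(\mb N_1)_{j1}$, which tends to $6\rho$ in probability. Hence, with probability tending to one,
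\[
\norm{\hX_1(t)}^2=\norm{\hL_1e_1}^2-\norm{(\mb I-\hU\hU^\top)\hL_1e_1}^2\ge\norm{\hL_1e_1}^2-\norm{\mb H}^2\ge n\rho.
\]
Since $\norm{X_1(t)}\le36\rho\sqrt n$, the triangle inequality gives the second assertion. \qed

\end{document}
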